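# Log-concave sampling from a cold start via restricted strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin-type algorithms started from a single point, for a log-concave target on $\mathbb R^d$ whose covariance is bounded by the identity but whose potential need not be strongly convex. We prove a Talagrand inequality, with a constant polylogarithmic in $d$, for all Lipschitz images of Gaussian measures that have the same mean as the target. The drift of the mean is therefore the only obstacle to fast mixing from a point. For symmetric targets, the Langevin diffusion mixes from the center in polylogarithmic time, and the Unadjusted Langevin Algorithm attains the classical bound for strongly convex potentials. We also obtain a sampler for symmetric isotropic convex bodies that uses $\tilde O(d^2)$ membership queries from a cold start, which is the cost known from a warm start. A particle algorithm handles every isotropic convex body with $\tilde O(d^{9/4})$ queries. The best previous bound was $\tilde O(d^{5/2})$.

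## 1 Introduction

We consider the task of sampling from a probability measure on $\mathbb R^d$ with density
$$\pi(x)\propto e^{-U(x)},$$
where $U$ is convex. When $U$ is differentiable, a standard approach is to follow the Langevin diffusion
$$\mathrm d\mathbf Y_t=-\nabla U(\mathbf Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t\tag{1}$$
or its discretization, the Unadjusted Langevin Algorithm (ULA),
$$X_{k+1}=X_k-\gamma\nabla U(X_k)+\sqrt{2\gamma}\,G_{k+1}.\tag{2}$$
Building on [2], Durmus, Majewski and Miasojedow [1] analyzed (2) as a first order method for minimizing the free energy on the Wasserstein space. Their bounds have two regimes. If $U$ is strongly convex, the initial error is forgotten exponentially fast. If $U$ is only convex, the cost is proportional to the initial squared Wasserstein distance. Starting from a point (a *cold start*) is then polynomially more expensive than starting near $\pi$ (a *warm start*).

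A natural substitute for strong convexity is the bound $\operatorname{Cov}(\pi)\preceq I$. By Klartag's theorem [3], it makes (1) mix in polylogarithmic time from a warm start. It does not give a good log-Sobolev inequality. For isotropic measures whose support has diameter $D\ge\sqrt d$, the log-Sobolev constant can be of order $D$ [8]. The same gap appears for isotropic convex bodies. A sample costs $\tilde O(d^2)$ membership queries from a warm start (see [11]). From a cold start, Kook and Vempala obtained $\tilde O(d^{11/4})$ in [9] and $\tilde O(d^{5/2})$ in [10].

We show that the gap disappears for symmetric targets, and we reduce it for all targets. A functional inequality is only needed at the distributions that the algorithm visits, and these are Lipschitz images of Gaussian measures. On that class, the free energy behaves like a strongly convex function in all directions other than translations. Tables 1–3 list the consequences.

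| | Assumption | Steps |
|---|---|---|
| [1] | $U$ is $1$-strongly convex | $Ld\,\varepsilon^{-1}$ |
| [1] | $\operatorname{Cov}(\pi)\preceq I$, symmetric | $Ld^2\varepsilon^{-2}$ |
| This paper | $\operatorname{Cov}(\pi)\preceq I$, symmetric | $Ld\,\varepsilon^{-1}$ |

*Table 1: ULA from a minimizer, for $L$-Lipschitz $\nabla U$ and KL error $\varepsilon$ (logarithms omitted).*

| | Start | Body | Membership queries |
|---|---|---|---|
| [11] | warm | any | $d^2$ |
| [10] | cold | any | $d^{5/2}$ |
| This paper | cold | any | $d^{9/4}$ |
| This paper | cold | symmetric | $d^2$ |

*Table 2: Uniform sampling from an isotropic convex body (logarithms omitted).*

| | Target | Values only | Values and subgradients |
|---|---|---|---|
| [1] | centered | – | $M^2d$ |
| This paper | centered | $M^2d^{1/4}$ | $Md^{1/6}$ |
| This paper | symmetric | $M^2$ | $M$ (optimal) |

*Table 3: Cold start, $M$-Lipschitz $U$, $\operatorname{Cov}(\pi)\preceq I$, fixed accuracy (logarithms omitted).*

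The closest earlier inequality that we know is due to Cordero-Erausquin [13], who used the strict displacement convexity of entropy between measures with equal barycenters. His transport cost is linear at large distances, as it must be when the perturbed measure is arbitrary. A dimension-free log-Sobolev inequality was recently announced for subgaussian log-concave targets [23]. Here the target is arbitrary, and the concentration assumption is placed on the iterate.

Our contributions are as follows.

- We prove a restricted Talagrand inequality for every log-concave measure (Theorem 1).
- We deduce that a cold start costs only logarithmic factors for symmetric targets (Theorems 6 and 8). For general targets we give a particle method that controls the mean (Theorem 9).
- We derive the oracle bounds of Tables 2 and 3 (Corollaries 11 and 12).

Section 2 states the assumptions and the known results that we use. Section 3 proves the inequality and applies it to ULA. Section 4 treats non-smooth potentials. Section 5 discusses what remains open, and Section 6 contains the remaining proofs.

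### Notations and conventions

The letters $c,C,C_1,\dots$ denote positive universal constants, and $c,C$ may change from line to line. The notation $\tilde O$ hides powers of logarithms of all parameters. We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\mathsf N_h$ for the centered Gaussian measure with covariance $hI$. We set $\mathscr H(\mu)=\int\mu\log\mu$. A measure is *isotropic* if it has mean zero and covariance $I$.

For a measure $\mu$ with finite second moment, $\bar\mu$ is its mean and $\mu^\circ$ is its centered translate. Then
$$W_2^2(\mu,\nu)=W_2^2(\mu^\circ,\nu^\circ)+|\bar\mu-\bar\nu|^2.\tag{3}$$
Inside $W_2$, $\operatorname{KL}$ and $\mathscr H$, a random vector stands for its law. Query counts are in expectation.

## 2 ULA as an optimization algorithm on Lipschitz images

**A1.** The measure $\pi$ has a log-concave density, and $\operatorname{Cov}(\pi)\preceq I$.

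**A2** (symmetry)**.** The measure $\pi$ is invariant under a group of orthogonal maps whose only common fixed point is $0$.

Every even potential satisfies A2. Any known bound on the covariance reduces to A1 by scaling. We use four published results.

**(F1)** [3] Every log-concave $\rho$ on $\mathbb R^d$ satisfies $\operatorname{Var}_\rho(g)\le C\log(2d)\,\|\operatorname{Cov}\rho\|\,\rho(|\nabla g|^2)$.

**(F2)** [4] Every log-concave density $\rho$ on $\mathbb R^d$ satisfies $-\mathscr H(\rho)\ge\frac12\log\det\operatorname{Cov}\rho-Cd$. This is the entropy form of the slicing theorem.

**(F3)** [21] If $\rho$ has a $1/h$-strongly convex potential, then its Poincaré constant is at most $h$, and $W_2^2(\mu,\rho)\le2h\operatorname{KL}(\mu|\rho)$.

**(F4)** [1, Lemmas 3–5] Suppose that $U$ is convex, $\nabla U$ is $L$-Lipschitz and $\gamma\le1/L$. Let $R_\gamma$ be the kernel of (2). For all $\mu,\nu$ with finite second moments,
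$$W_2^2(\mu R_\gamma,\nu)\le W_2^2(\mu,\nu)+2\gamma\{\operatorname{KL}(\nu|\pi)-\operatorname{KL}(\mu R_\gamma|\pi)\}+2\gamma^2Ld.\tag{4}$$

Let $\mathcal L(\sigma)$ be the $W_2$-closure of the set of laws of $F(G)$, where $G$ is a standard Gaussian vector of any dimension and $F$ is $\sigma$-Lipschitz. A gradient step on a convex potential is $1$-Lipschitz. Hence, by Cauchy–Schwarz, $\delta_xR_\gamma^k\in\mathcal L(\sqrt{2t})$ with $t=k\gamma$.

If $W_2^2(\cdot,\pi)\le\Lambda\operatorname{KL}(\cdot|\pi)$ along the iterates, then (4) gives decay like $e^{-t/\Lambda}$. We therefore need such an inequality on $\mathcal L(\sigma)$ with $\Lambda$ much smaller than $\sigma^2$.

## 3 Main results

**Theorem 1.** *Assume A1. Let $\sigma\ge1$, $\eta\in(0,1)$ and $\ell=\log(3d\sigma/\eta)$. For all $\mu\in\mathcal L(\sigma)$,*
$$W_2^2(\mu,\pi)\le C\ell\,\big\{(\sigma^{5/3}+\ell^5)\operatorname{KL}(\mu|\pi)+|\bar\mu-\bar\pi|^2\big\}+\eta.$$

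The mean term cannot be removed, and the exponent $5/3$ cannot be lowered below $1$. To see this, take a Laplace target and let $\mu$ be a translated Gaussian or a wide centered Gaussian.

For the proof we translate so that $\bar\pi=0$, and we smooth $\pi$ at a scale $T\ge1$ to be chosen later. Let $\varpi$ be the image of $\pi$ under $x\mapsto x/\sqrt T$. Define
$$\varpi_*=\varpi*\mathsf N_1=e^{-V},\qquad \varpi_y(\mathrm dx)\propto e^{-|x-y|^2/2}\varpi(\mathrm dx),\qquad P(y)=\operatorname{Cov}(\varpi_y).$$
Then $\nabla^2V=I-P$, and $0\preceq P\preceq I$ by (F3). The measures $\varpi_y$ form an exponential family whose log-partition function has Hessian $P$. Together with (F3), this gives
$$W_2^2(\varpi_y,\varpi_{y'})\le2\operatorname{KL}(\varpi_y|\varpi_{y'})\le|y-y'|^2.\tag{5}$$

We also need a bound on third moments. Let $X$ be centered, with covariance $A$ and Poincaré constant $\chi$, and set $\Xi(w)=\mathbb E[\langle X,w\rangle XX^{\top}]$. Applying the Poincaré inequality to $x\mapsto x^\top Sx$ gives, for every matrix $S$,
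$$|\langle S,\Xi(w)\rangle|\le\sqrt\chi\,|A^{1/2}w|\,\|(S+S^\top)A^{1/2}\|_{\rm HS}.\tag{6}$$

The function $V$ is strongly convex wherever $P$ is small. The next three lemmas show that $P$ is small at equilibrium, that it has few large eigenvalues out of equilibrium, and that a centered Lipschitz displacement cannot align with the corresponding eigenvectors. The first is a standard estimate from stochastic localization [5, 6].

**Lemma 2.** *If $T\ge C\log(2d)$, then $\varpi_*$ has Poincaré constant at most $2$, and*
$$p:=\varpi_*(\|P\|>2/T)\le d\exp\{-cT/\log(2d)\}.$$

*Proof.* See Section 6.1. ∎

Let $r_\tau(y)$ be the number of eigenvalues of $P(y)$ that exceed $\tau$. Guan [7] bounded such counts at equilibrium. We need a bound under an arbitrary law, where the covariance of a Gaussian tilt can be much larger than that of the original measure [22].

**Lemma 3.** *If $\tau T\ge C$, then for every probability measure $\nu$,*
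$$\nu(r_\tau)\le C(\tau T)^{-1/2}\,W_2^2(\nu,\varpi_*)+dp.$$

*Proof.* Fix $y,y'$ with $\|P(y')\|\le2/T$ and $r=r_\tau(y)\ge1$. Let $\alpha$ and $\beta=e^{-\phi}$ be the marginals of $\varpi_y$ and $\varpi_{y'}$ on the span of the top $r$ eigenvectors of $P(y)$. Both are log-concave.

Jensen's inequality and the Gaussian entropy bound give $\phi(\bar\beta)\le-\mathscr H(\beta)\le\frac r2\log(C/T)$. By (F2), $-\mathscr H(\alpha)\ge\frac r2\log(c\tau)$. Hence
$$-\mathscr H(\alpha)-\phi(\bar\beta)\ge r\log a,\qquad a=c\sqrt{\tau T}.$$
Let $X\sim\alpha$ and $\theta\in(0,1)$. By convexity of $\phi$,
$$\begin{aligned}0\le\operatorname{KL}\big(\theta X+(1-\theta)\bar\beta\,\big|\,\beta\big)&\le\theta\,\alpha(\phi)+(1-\theta)\phi(\bar\beta)+\mathscr H(\alpha)-r\log\theta\\&\le\theta\operatorname{KL}(\alpha|\beta)-r\{\log(\theta a)-\theta\log a\}.\end{aligned}$$
Take $\theta=e^2/a$. For $a$ large enough, the expression in braces is at least $1$. By data processing and (5),
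$$r\le e^2a^{-1}\operatorname{KL}(\alpha|\beta)\le e^2a^{-1}|y-y'|^2.$$
Integrate over an optimal coupling of $\nu$ and $\varpi_*$, using $r_\tau\le d$ when $\|P(y')\|>2/T$. ∎

**Lemma 4.** *Let $T\ge C\log(2d)$, $K\ge1$ and $\tau=c/K^2$. Let $\xi$ be distributed as the product of $\varpi_*$ and a standard Gaussian measure. Let $D,Y\in\mathbb R^d$ be $K$-Lipschitz functions of $\xi$, with $\mathbb ED=0$. Then*
$$\mathbb E\langle D,P(Y)D\rangle\le\tfrac12\mathbb E|D|^2+CK^4\,\mathbb E\,r_\tau(Y).$$

*Proof.* Write $P=P(Y)$ and $r=r_\tau(Y)$, and assume $\tau\le1/8$. Fix a smooth, compactly supported $f:\mathbb R\to[0,1]$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,1]$. Then $P\preceq I/4+f(P)$ and $\operatorname{tr}f(P)\le r$. With $F=f(P)D$, it suffices to show that
$$\mathbb E\langle D,F\rangle\le\tfrac14\mathbb E|D|^2+CK^4\,\mathbb Er.$$

Let $(\mathsf P_s)$ be the Langevin semigroup of the law of $\xi$, and set $\Gamma=\int_0^6\nabla\mathsf P_sD\,\mathrm ds$. By log-concavity, $\mathsf P_s$ does not increase Lipschitz constants, so $\|\Gamma\|\le6K$. The spectral gap is at least $1/2$ by Lemma 2. Since $D$ is centered, the spectral theorem gives $\mathbb E\|\Gamma\|_{\rm HS}^2\le2\mathbb E|D|^2$. Integration by parts gives
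$$\mathbb E\langle D,F\rangle=\mathbb E\langle\mathsf P_6D,F\rangle+\mathbb E\langle\Gamma,\nabla F\rangle\le e^{-3}\,\mathbb E|D|^2+\mathbb E\langle\Gamma,\nabla F\rangle.\tag{7}$$

Let $S=\Gamma(\nabla Y)^\top$, with columns $S_i$. By the chain rule,
$$\langle\Gamma,\nabla F\rangle=\operatorname{tr}\big(\Gamma^\top f(P)\nabla D\big)+\sum_i\big\langle S_i,\partial_i(f\circ P)(Y)\,D\big\rangle.$$
The first term is at most $6K^2r$. For the second, define
$$b(S)^2=\tau\|S\|_{\rm HS}^2+r\|S\|^2.$$
The matrix $P$ is dominated by $\tau I$ plus a projection of rank $r$. Hence both $\|SP^{1/2}\|_{\rm HS}$ and $\|S^\top P^{1/2}\|_{\rm HS}$ are at most $b(S)$. Let $\Xi$ be the centered third moment of $\varpi_Y$, so that $(\partial_iP)w=\Xi(w)e_i$. By (6) and (F3),
$$|\langle S,\Xi(w)\rangle|\le2|w|\,b(S).$$
Splitting into real and imaginary parts, the same bound holds for complex $S$ and $w$ with the constant $8$.

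Write $f(\lambda)=\int\hat f(t)e^{\mathrm it\lambda}\mathrm dt$. Duhamel's formula gives
$$\sum_i\big\langle S_i,\partial_i(f\circ P)D\big\rangle=\int_{\mathbb R}\mathrm it\hat f(t)\int_0^1\big\langle e^{\mathrm itaP}S,\ \Xi(e^{\mathrm it(1-a)P}D)\big\rangle\,\mathrm da\,\mathrm dt.$$
The norm $b$ is unitarily invariant, so this is at most $C|D|\,b(S)$. Since $b(S)^2\le\tau K^2\|\Gamma\|_{\rm HS}^2+36K^4r$, we obtain
$$\langle\Gamma,\nabla F\rangle\le\tfrac1{16}|D|^2+C\tau K^2\|\Gamma\|_{\rm HS}^2+CK^4r.$$
Choose $c$ so that $2C\tau K^2\le1/8$, and insert this bound in (7). ∎

Lemmas 3 and 4 together give a restricted form of strong convexity.

**Proposition 5.** *Let $K\ge1$ and $T\ge C\{K^{10}+\log(2d)\}$. Let $Y,Y'$ be $K$-Lipschitz functions of $\xi$ with the same mean. Then*
$$\mathbb E\langle\nabla V(Y)-\nabla V(Y'),Y-Y'\rangle\ge\tfrac14\mathbb E|Y-Y'|^2-W_2^2(Y',\varpi_*)-CK^4dp.$$

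*Proof.* Let $D=Y-Y'$ and $Y_u=Y'+uD$. The left side equals
$$\mathbb E|D|^2-\int_0^1\mathbb E\langle D,P(Y_u)D\rangle\,\mathrm du.$$
Apply Lemma 4 with Lipschitz constant $2K$, and then Lemma 3. The integrand is at most
$$\tfrac12\mathbb E|D|^2+CK^5T^{-1/2}\big\{\mathbb E|D|^2+W_2^2(Y',\varpi_*)\big\}+CK^4dp.$$
The assumption on $T$ ensures that $CK^5T^{-1/2}\le1/4$. ∎

*Proof of Theorem 1.* We may assume that $H=\operatorname{KL}(\mu|\pi)$ is finite. Let $\tilde\mu$ be the image of $\mu$ under $x\mapsto x/\sqrt T$, and let $\delta$ be its mean. Set $\nu=\tilde\mu^\circ*\mathsf N_1$. Then $\nu\in\mathcal L(K_0)$ with $K_0^2=1+\sigma^2/T$.

The divergence from $\varpi_*$ of a translate of $\nu$ is a nonnegative function of the translation, with $1$-Lipschitz gradient. Its square root is therefore $2^{-1/2}$-Lipschitz. At the translation $\delta$ the divergence is at most $H$, by data processing. Thus
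$$\operatorname{KL}(\nu|\varpi_*)\le2H+|\delta|^2.$$

Fix $t\ge1$ and $\gamma=t/n\le1$. Consider ULA for $V$, recentered after each step:
$$Y_{k+1}=Y_k-\gamma\{\nabla V(Y_k)-\mathbb E\nabla V(Y_k)\}+\sqrt{2\gamma}\,G_{k+1}.$$
Start it from a centered $K_0$-Lipschitz image $Y_0$ of a Gaussian vector with $W_2^2(Y_0,\nu)\le\gamma$. Let $(Y'_k)$ follow the same recursion, with the same noise, from an independent $Y'_0\sim\varpi_*$.

By (3), recentering does not increase the distance to a centered measure. Applying (4) with the comparison measures $\nu$ and $\varpi_*$ gives, for $k\le n$,
$$W_2^2(Y_k,\nu)\le\gamma+2t(2H+|\delta|^2)+2\gamma td,\qquad W_2^2(Y'_k,\varpi_*)\le2\gamma td.$$

Both chains are $K$-Lipschitz functions of $Y'_0$ and the Gaussian inputs, where $K^2=K_0^2+2t$. Suppose that $T$ satisfies the assumption of Proposition 5. For $D_k=Y_k-Y'_k$, cocoercivity of $\nabla V$ gives
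$$\begin{aligned}\mathbb E|D_{k+1}|^2&\le\mathbb E|D_k|^2-\gamma\,\mathbb E\langle\nabla V(Y_k)-\nabla V(Y'_k),D_k\rangle\\&\le(1-\gamma/4)\,\mathbb E|D_k|^2+\gamma(2\gamma td+CK^4dp).\end{aligned}$$
Also $\mathbb E|D_0|^2\le3K^2d$. By the triangle inequality, letting $\gamma\to0$,
$$W_2(\nu,\varpi_*)\le\{2t(2H+|\delta|^2)\}^{1/2}+\Delta^{1/2},\qquad\Delta=3K^2de^{-t/4}+CK^4dp.$$

It remains to undo the smoothing. Let $\tilde\mu_y$ be the law of $X\sim\tilde\mu$ given $X+G=y$, and let $\mu'=\int\varpi_y\,(\tilde\mu*\mathsf N_1)(\mathrm dy)$. By (F3) and the chain rule for relative entropy,
$$W_2^2(\tilde\mu,\mu')\le2\int\operatorname{KL}(\tilde\mu_y|\varpi_y)\,(\tilde\mu*\mathsf N_1)(\mathrm dy)\le2H.$$
By (5), $W_2(\mu',\varpi)\le W_2(\tilde\mu*\mathsf N_1,\varpi_*)\le|\delta|+W_2(\nu,\varpi_*)$. Scaling back,
$$W_2^2(\mu,\pi)\le Ct\{TH+|\bar\mu-\bar\pi|^2\}+CT\Delta.$$

Take $T=C(\sigma^{5/3}+t^5)$. Since $K^{10}\le C(\sigma^{10}T^{-5}+t^5)$, this choice satisfies the assumption of Proposition 5 whenever $t\ge\ell$. Finally, take $t$ to be a large multiple of $\ell$. Lemma 2 then shows that $CT\Delta\le\eta$. ∎

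From now on, $\varepsilon\in(0,1/2)$ and $\ell=\log(3d/\varepsilon)$. We apply Theorem 1 only with $\sigma$ and $1/\eta$ at most polynomial in $3d/\varepsilon$, so the logarithm appearing there is $O(\ell)$. We denote by $\Lambda(\sigma)$ the coefficient of $\operatorname{KL}(\mu|\pi)$ in that theorem, and we may assume $\Lambda(\sigma)\ge2$.

**Theorem 6.** *Assume A1 and A2, and let $\nabla U$ be $L$-Lipschitz. Set $\gamma=\varepsilon/(4Ld)$ and $N=\lceil C\ell^{12}/\gamma\rceil$. Then*
$$\operatorname{KL}\Big(\frac1N\sum_{k=N+1}^{2N}\delta_0R_\gamma^k\ \Big|\ \pi\Big)\le\varepsilon.$$
*Moreover, the diffusion (1) started at $0$ satisfies $W_2^2(\mathbf Y_t,\pi)\le\varepsilon$ for $t\ge C\ell^{12}$, whatever the value of $L$.*

*Proof.* The Cramér–Rao inequality gives $L\ge1$, so $\gamma\le1$. Let $t=N\gamma$, $\eta=\varepsilon/2$ and $\Lambda=\Lambda(\sqrt{2t})$. Since $\Lambda=O(\ell t^{5/6}+\ell^6)$, we have $t\ge\Lambda\ell$ when the constant in $N$ is large.

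By A2, every iterate is centered. Write $w_k=W_2^2(\delta_0R_\gamma^k,\pi)$. Theorem 1 and (4) give, for $k<N$,
$$(1+2\gamma/\Lambda)\,w_{k+1}\le w_k+2\gamma\eta/\Lambda+2\gamma^2Ld.$$
As $w_0\le d$, it follows that $w_N\le\varepsilon+\Lambda\gamma Ld$. Sum (4) over the next $N$ steps and use convexity of $\operatorname{KL}$. This bounds the divergence by $w_N/(2t)+\gamma Ld\le\varepsilon$.

For the diffusion, let $\gamma\to0$ in the bound on $w_N$ with $t$ fixed, and recall that $W_2(\mathbf Y_t,\pi)$ is nonincreasing. ∎

## 4 Extensions to non-smooth potentials

### 4.1 Symmetric targets

The proximal sampler [14, 15] with step $h$ has the following kernel $Q_h$. From $x$, draw $y=x+\sqrt h\,G$, and then draw a point from
$$\pi_y^h(\mathrm dx')\propto e^{-U(x')-|x'-y|^2/(2h)}\,\mathrm dx'.$$
Each step is thus a strongly log-concave sampling problem, and $\pi Q_h=\pi$.

**Lemma 7.** *Let $\pi$ be log-concave.*

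*(a) Set $w=W_2(\mu*\mathsf N_{h/2},\pi*\mathsf N_{h/2})$, which is at most $W_2(\mu,\pi)$. Then $W_2(\mu Q_h,\pi)\le w$ and $\operatorname{KL}(\mu Q_h|\pi)\le w^2/h$.*

*(b) There is a map $\Psi$ such that $Q_h(x,\cdot)$ is the law of $\Psi(x,B)$, where $B$ is a Brownian motion on $[0,2h]$, and*
$$|\Psi(x,B)-\Psi(x',B+u)|\le|x-x'|+\sqrt{2h}\,\|\dot u\|_{L^2}.$$
*In particular, $Q_h$ maps $\mathcal L(\sigma)$ into $\mathcal L(\sqrt{\sigma^2+2h})$.*

*Proof.* (a) The first bound follows from (5), rescaled. For the second, joint convexity of relative entropy gives $\operatorname{KL}(\mu*\mathsf N_h|\pi*\mathsf N_h)\le w^2/h$, and we apply data processing.

(b) Set $Y_h=x+B_h$, and on $[h,2h)$ solve
$$\mathrm dY_s=\nabla\log(\pi*\mathsf N_{2h-s})(Y_s)\,\mathrm ds+\mathrm dB_s.$$
This is the time reversal of Brownian motion started from $\pi$, so $\Psi=\lim_{s\uparrow2h}Y_s$ has law $Q_h(x,\cdot)$. The drift is the gradient of a concave function. The distance between the two solutions therefore grows at rate at most $|\dot u|$, which gives the inequality. Conditioning on finitely many Gaussian coordinates of $B$ preserves Lipschitz constants and approximates $\Psi$ in $L^2$. This proves the last claim. ∎

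Suppose that $\tilde\mu=\mu Q_h\in\mathcal L(\sigma)$ and $h\ge4\Lambda(\sigma)$. Let $\delta$ be the difference between the means of $\tilde\mu$ and $\pi$. Theorem 1 and Lemma 7 give
$$W_2^2(\tilde\mu,\pi)\le w^2/4+C\ell\,|\delta|^2+\eta.\tag{8}$$

**Theorem 8.** *Assume A1 and A2. Let $J=\lceil C_1\ell\rceil$ and $h=C_2\ell^{11}$. Then $\operatorname{KL}(\delta_0Q_h^J|\pi)\le\varepsilon$.*

*Proof.* The iterates are centered and belong to $\mathcal L(\sqrt{2hJ})$. For $C_2$ large, $h\ge4\Lambda(\sqrt{2hJ})$. Iterate (8) with $\delta=0$ and $\eta=\varepsilon/2$, starting from $W_2^2(\delta_0,\pi)\le d$. Apply Lemma 7(a) at the last step. ∎

### 4.2 General targets

Without symmetry, the mean of the chain can move away from $\bar\pi$. We hold it in place with an empirical average.

**Algorithm 1.**

1. Set $X_0^1=\dots=X_0^n=0$.
2. For $k=1,\dots,J$, draw $\tilde X_k^i\sim Q_h(X_{k-1}^i,\cdot)$ independently for $i\le n$. Set $a_k=n^{-1}\sum_i\tilde X_k^i$ and $X_k^i=\tilde X_k^i-a_k$.
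3. Run $J'$ steps of $Q_{h'}$ from $\tilde X_J^1$, and return the result.

The sampling error of $a_k$ has norm of order $\sqrt{d/n}$, up to logarithms. Because this error is centered, it changes the smoothed law of one particle only at order $\sqrt d/n$. Step 3 then removes a Wasserstein error $R$ with a step size $\tilde O(R)$.

**Theorem 9.** *Assume A1 and $|\bar\pi|\le1$. Let $1\le n\le d$, and set*
$$J=\lceil C_1\ell^2\rceil,\qquad h=C_2\ell^{16},\qquad J'=\lceil C_3\ell\rceil,\qquad h'=C_4\ell^{18}(1+\sqrt d/n).$$
*Then the law $\mu$ of the output of Algorithm 1 satisfies $\operatorname{KL}(\mu|\pi)\le\varepsilon$.*

*Proof.* See Section 6.2. ∎

### 4.3 Oracle complexity

Theorems 8 and 9 can be combined with any sampler for $\pi_y^h$. We use the following two. A *first order query* returns the value and a subgradient of $U$ at a point.

**Proposition 10.** *Let $U$ be convex and $M$-Lipschitz, with $M^2h\ge d$. Let $y\in\mathbb R^d$ and $\zeta,\eta\in(0,1/2)$.*

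*(a) One can sample from $\pi_y^h$ within total variation $\eta$ using $\tilde O(M^2h)$ values of $U$. The values are needed only to inverse polynomial precision.*

*(b) There is a law $\rho'$ with $\operatorname{KL}(\rho'|\pi_y^h)\le C\zeta^2$ that can be sampled within total variation $\eta$ using $\tilde O(M\sqrt h/\zeta)$ first order queries.*

Part (a) is essentially due to [16, 17]. Part (b) adapts the Wasserstein analysis of Hamiltonian dynamics in [18, 19] to a bouncy particle process [20] on the epigraph, a lifting also used in [25]. Both parts are proved in Section 6.3.

**Corollary 11.** *Assume A1 and $|\bar\pi|\le1$, and let $U$ be $M$-Lipschitz. One can sample from $\pi$ within total variation $\varepsilon$ using $\tilde O(M^2d^{1/4})$ values, or using $\tilde O(Md^{1/6}/\varepsilon)$ first order queries. Under A2, these bounds improve to $\tilde O(M^2)$ and $\tilde O(M/\varepsilon)$.*

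*Proof.* Integration by parts gives $d=\pi(\langle\nabla U,x-\bar\pi\rangle)\le M\sqrt d$, so Proposition 10 applies. Use Theorems 8 and 9 with accuracy $c\varepsilon^2$, together with Pinsker's inequality.

Under A2 there are $\tilde O(1)$ calls, each with $h=\tilde O(1)$. In general, the two costs are
$$\tilde O\big(M^2\{n+\sqrt d/n\}\big)\qquad\text{and}\qquad\tilde O\big(M\zeta^{-1}\{n+(\sqrt d/n)^{1/2}\}\big).$$
We take $n=\lceil d^{1/4}\rceil$ and $n=\lceil d^{1/6}\rceil$ respectively. The errors $\eta$ can be made negligible at logarithmic cost.

It remains to choose $\zeta$. By (F3), replacing $\pi_y^h$ by $\rho'$ costs $C\zeta\sqrt h$ in $W_2$. The exact particle update is nonexpansive in $W_2$, and both the exact and the approximate systems are exchangeable. The law of $\tilde X_J^1$ therefore changes by at most $CJ\zeta\sqrt h$ in $W_2$. The next Gaussian step turns this into a total variation error of at most $CJ\zeta$, and each later call adds at most $C\zeta$. Hence $\zeta=c\varepsilon/\ell^2$ suffices. ∎

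The bound $\tilde O(M)$ is optimal at fixed accuracy. Let
$$U_j(x)=4d\,\big(\max_i|x_i|/b_i-1\big)_+,$$
where $b_j=3/4$ and $b_i=1/4$ for $i\ne j$, and let $U_0$ have all $b_i=1/4$. These potentials are even and $16d$-Lipschitz. They satisfy A1 by the computation in the next proof. That computation also shows that the cube $[-1/4,1/4]^d$ has mass at least $3/4$ for $U_0$, whereas its mass for $U_j$ is at most $1/3$.

Let the oracle use the first maximizing index. Each query then has a different answer under $U_j$ than under $U_0$ for at most one $j$. If an algorithm makes $N$ queries on $U_0$, there is thus a $j$ for which its two output laws are within total variation $N/d$. Accuracy $1/10$ forces $N\ge d/5$.

**Corollary 12.** *Let $\mathsf K$ be a convex body whose uniform measure is isotropic. One can sample from this measure within total variation $\varepsilon$, without any initial sample, using $\tilde O(d^{9/4})$ membership queries. If the measure satisfies A2, for instance if $\mathsf K=-\mathsf K$, then $\tilde O(d^2)$ queries suffice.*

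*Proof.* The body contains the unit ball [12]. Hence $U(x)=4d(\|x\|_{\mathsf K}-1)_+$ is $4d$-Lipschitz, where $\|\cdot\|_{\mathsf K}$ is the gauge of $\mathsf K$. Its values can be computed by bisection with logarithmically many membership queries.

Let $s=1+E/(4d)$, where $E$ is a standard exponential variable. Then $e^{-U(x)}=\mathbb P(x\in s\mathsf K)$. So $\pi$ is a mixture of the uniform measures on $s\mathsf K$, with the law of $s$ reweighted by $s^d$. Since $1\le\mathbb Es^d\le4/3$ and $\mathbb Es^{d+2}\le4$, we have
$$\bar\pi=0,\qquad\operatorname{Cov}(\pi)\preceq4I,\qquad\pi(\mathsf K)\ge3/4.$$
Apply Corollary 11 after scaling by $1/2$, and reject outputs outside $\mathsf K$. ∎

## 5 Discussion

The convex optimization analysis of [1] extends to the linearly convergent regime without strong convexity of $U$, provided that the mean of the iterates is controlled. Symmetry provides this control for free.

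For general targets we have not removed the cost of a cold start entirely. The factors $d^{1/4}$ and $d^{1/6}$ come from estimating the mean with finitely many particles, and we do not know whether they are necessary. Our algorithms also assume a known covariance bound and an approximate mean, so they do not address the cost of rounding. The powers of the logarithm are large and have not been optimized. The best exponent of $\sigma$ in Theorem 1 lies between $1$ and $5/3$.

## 6 Postponed proofs

### 6.1 Proof of Lemma 2

Poincaré constants are subadditive under convolution, so the first claim follows from (F1).

Let $X\sim\varpi$, and let $A_t$ be its covariance given $tX+B_t$. Then $A_1$ has the law of $P(Y)$ for $Y\sim\varpi_*$. The localization equations [5, 6] read
$$A_t=A_0+\mathsf M_t-\int_0^tA_s^2\,\mathrm ds,\qquad\mathrm d\mathsf M_t=\sum_i\Xi_t(e_i)\,\mathrm d\tilde B_t^i,$$
where $\Xi_t$ is the centered conditional third moment and $\tilde B$ is a Brownian motion.

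Stop the process when $\|A_t\|$ reaches $2/T$. Until then, (6) and (F1) give
$$\sum_i|\Xi_t(e_i)w|^2=\|\Xi_t(w)\|_{\rm HS}^2\le v|w|^2,\qquad v=CT^{-3}\log(2d).$$
The second derivative of $S\mapsto\operatorname{tr}e^{\beta S}$ in a symmetric direction $E$ is at most $\beta^2\operatorname{tr}(e^{\beta S}E^2)$. By Itô's formula, the stopped process $e^{-\beta^2vt/2}\operatorname{tr}e^{\beta\mathsf M_t}$ is a supermartingale.

Since $\|A_0\|\le1/T$, the matrix $\mathsf M_t$ has an eigenvalue at least $1/T$ at the stopping time. Hence $p\le d\exp(\beta^2v/2-\beta/T)$. Take $\beta=1/(vT)$. ∎

### 6.2 Proof of Theorem 9

**Lemma 13.** *Let $F(\omega,\omega')\in\mathbb R^d$ be $a$-Lipschitz in a Gaussian input $\omega'$ that is independent of $\omega$. Let $\hat F=\mathbb E[F|\omega]$, and let $G$ be an independent standard Gaussian vector. Then*
$$W_2(F+\sqrt h\,G,\ \hat F+\sqrt h\,G)\le a^2\sqrt{2d/h}.$$

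*Proof.* By scaling, take $h=1$. Condition on $\omega$, and let $\Delta,\Delta'$ be independent copies of $F-\hat F$. If $a^4>1/2$, the bound $\mathbb E|\Delta|^2\le a^2d$ suffices. Otherwise, two applications of Gaussian concentration give
$$1+\chi^2(\Delta+G\,|\,G)=\mathbb Ee^{\langle\Delta,\Delta'\rangle}\le\mathbb Ee^{a^2|\Delta|^2/2}=\mathbb Ee^{a\langle\Delta,G\rangle}\le\mathbb Ee^{a^4|G|^2/2}=(1-a^4)^{-d/2}.$$
Conclude with $\operatorname{KL}\le\log(1+\chi^2)$ and (F3). ∎

*Recentering.* Drive each particle by its own noise through Lemma 7(b), and let $\sigma^2=2hJ$. Subtracting the empirical mean is an orthogonal projection of $\mathbb R^{nd}$. The vectors $(X_k^i)_i$ and $(\tilde X_k^i)_i$ are therefore $\sigma$-Lipschitz functions of all the noise, and $a_k$ is $\sigma/\sqrt n$-Lipschitz.

The first particle depends on the others only through $a_1,\dots,a_J$. Hence $X_k^1$ and $\tilde X_k^1$ are $J\sigma/\sqrt n$-Lipschitz in the noise of the other particles.

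Let a hat denote conditional expectation given the noise of the first particle. The conditional expectations of $a_k-\mathbb Ea_k$ given the noises of different particles are orthogonal and have equal norms. Thus
$$\mathbb E|\hat a_k-\mathbb Ea_k|^2\le n^{-1}\,\mathbb E|a_k-\mathbb Ea_k|^2\le\sigma^2d/n^2.$$
Let $\mu_k$ and $\tilde\mu_k$ be the laws of $X_k^1$ and $\tilde X_k^1$, and note that $\mathbb Ea_k=\mathbb E\tilde X_k^1$. Applying Lemma 13 to both $X_k^1$ and $\tilde X_k^1$ gives
$$W_2(\mu_k*\mathsf N_{h/2},\ \tilde\mu_k^\circ*\mathsf N_{h/2})\le CJ^3\sqrt{hd}/n.\tag{9}$$

*Contraction.* Let $w_k=W_2(\mu_k*\mathsf N_{h/2},\pi*\mathsf N_{h/2})$. We have $\tilde\mu_k=\mu_{k-1}Q_h\in\mathcal L(\sigma)$, and $h\ge4\Lambda(\sigma)$ for $C_2$ large. So (8) applies with $w=w_{k-1}$ and $\eta=1/2$. There are two cases.

- If the mean term in (8) is at most $w^2/4$, then $W_2^2(\tilde\mu_k,\pi)\le(w^2+1)/2$.
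- Otherwise, (3) and Lemma 7(a) give $W_2^2(\tilde\mu_k^\circ,\pi^\circ)\le w^2-|\delta|^2\le(1-c/\ell)w^2$.

In both cases, $W_2(\tilde\mu_k^\circ,\pi^\circ)\le(1-c/\ell)w_{k-1}+1$. With (9) and $|\bar\pi|\le1$, this yields
$$w_k\le(1-c/\ell)\,w_{k-1}+2+CJ^3\sqrt{hd}/n.$$
Since $w_0^2\le d+1$, we conclude that
$$W_2(\tilde\mu_J,\pi)\le w_{J-1}\le R:=C\ell^{15}(1+\sqrt d/n).$$

*Last phase.* In Step 3, all iterates stay within $W_2$-distance $R$ of $\pi$. They belong to $\mathcal L(2\sqrt{h'J'})$, and $h'\ge4\Lambda(2\sqrt{h'J'})$ for $C_4$ large.

The centered one-dimensional marginals of $\pi$ are log-concave with variance at most $1$. Their log-Laplace transforms are therefore at most $C\theta^2$ for $|\theta|\le c$. By the Donsker–Varadhan inequality, a measure whose mean differs from $\bar\pi$ by $\delta$ has divergence at least $c\min(|\delta|^2,|\delta|)$ from $\pi$. Since $|\delta|\le R$, Lemma 7(a) gives
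$$|\delta|^2\le C(1+R)\,w^2/h'.$$
The mean term in (8) is thus at most $w^2/4$. With $\eta=\varepsilon/4$, each step halves $W_2^2$ up to an additive error $\eta$. Lemma 7(a), applied at the last step, finishes the proof. ∎

### 6.3 Proof of Proposition 10

After rescaling, the target is $\rho\propto e^{-F}$ with $F=f+|\cdot|^2/2$. Here $f$ is convex and $m$-Lipschitz, with $m=M\sqrt h\ge\sqrt d$.

#### 6.3.1 Part (a)

Let $l=\log(2m/\eta)$. Run the proximal sampler for $\rho$ from $0$, with step $h_0=c/(m^2l)$. The initial $W_2$-distance is $O(m)$, and each step contracts it by the factor $(1+h_0)^{-1}$ [14, 15]. By Lemma 7(a), $O(m^2l^2)$ steps suffice.

Each step must sample from $e^{-f}$ times a Gaussian density of variance at most $h_0$. Draw $x,x'$ independently from this Gaussian, and accept $x$ with probability $\min\{1,\frac12e^{f(x')-f(x)}\}$. Repeat until acceptance.

By symmetry, each trial succeeds with probability at least $1/4$. Without the truncation at $1$, the output would be exact. By Gaussian concentration, the truncation changes its law by $O(e^{-c'/(m^2h_0)})$ for a universal $c'>0$. Errors of size $\eta'$ in the values change it by $O(\eta')$. ∎

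#### 6.3.2 Part (b)

*The process.* Let $A=\zeta^{-2}$ and $b=C(m+\log A)$. For $z=(x,u)\in\mathbb R^{d+1}$, define
$$g=bu-F(x),\qquad\Phi(z)=A\max(-g,0),\qquad\Pi\propto e^{-bu-\Phi(z)}.$$
The function $\Phi$ is convex. We write $\nabla\Phi$ for the subgradient obtained from the oracle, taken to be $0$ where $g\ge0$.

Under $\Pi$, the variable $x$ has law $\rho$ and is independent of $g$. Direct integration gives $\Pi(g\ge0)=1-1/A$ and $\Pi(e^{\Phi/3})\le1+3/A$. Let $\nu$ be $\Pi$ conditioned on $\{g\ge0\}$.

The process $(z_s,v_s)$ follows $\dot z=v$, $\dot v=-be_{d+1}$. At rate $\lambda=\langle v,\nabla\Phi(z)\rangle_+$ an event occurs, and $v$ is reflected in the hyperplane orthogonal to $\nabla\Phi(z)$. Since $|v_s|\le|v_0|+bs$, the state and the rate are bounded on finite time intervals by a polynomial in the initial state.

This process preserves $\Pi\otimes\mathsf N_1$. Indeed, for fixed event times, the flow preserves volume and $bu+|v|^2/2$. Reversing a path leaves the rates at its events unchanged. It changes the integrated rate by $\Phi(z_0)-\Phi(z_s)$, because $r_+-(-r)_+=r$. A path and its reversal therefore have the same weight under $\Pi\otimes\mathsf N_1$.

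An *epoch* starts from a random $x$. It draws $g$ from its law under $\Pi$ and $v\sim\mathsf N_1$. It then runs the process for an independent time with density $2(S-s)/S^2$ on $[0,S]$, and keeps the $x$-component. Here $S$ is a large universal constant.

Start the first epoch from $\mathsf N_{1/2}$. We have $\mathsf N_{1/2}\le e^{Cm^2}\rho\le e^{C'm^2}\mathsf N_2$. By invariance, the law of $x$ stays below $e^{Cm^2}\rho$, and so at all times
$$\mathbb Ee^{|x|^2/8}\le e^{Cm^2}.\tag{10}$$

*A second order inequality.* Let $H_0$ be the divergence of $x$ from $\rho$ at the start of an epoch. At time $s$, split the divergence of $(z_s,v_s)$ from $\Pi\otimes\mathsf N_1$ by the chain rule as $H_x+H_g+H_v$. This sum is at most $H_0$. Let $w(s)=\frac12W_2^2(z_s,\nu)$. We claim that
$$0\le w(0)+\int_0^S(S-s)\big\{2H_v+\mathscr H(\nu)-\mathscr H(z_s)+b\,\nu(u)-b\,\mathbb Eu_s\big\}\,\mathrm ds.\tag{11}$$

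To prove it, first condition $\nu$ on a large ball, and replace $z_s$ by $z'_s=z_s+\epsilon G$ in $w$ and $\mathscr H$. Both changes can be removed at the end by passing to the limit. Fix $s$, drop it from the notation, and set $\omega(a)=\frac12W_2^2(z'+av,\nu)$. For small $a$ of either sign,
$$z_{s+a}=z+av-\tfrac12a^2b\,e_{d+1}+\sum_j|s+a-s_j|\,\Delta v_j,$$
where the sum runs over the events between $s$ and $s+a$.

Each jump $\Delta v_j$ is a nonnegative multiple of $-\nabla\Phi(z_{s_j})$. By convexity, $\langle\Delta v_j,z_{s_j}-y\rangle\le0$ for every $y$ in the support of $\nu$. Use an optimal coupling for $\omega(a)$. The expected number of events is $O(|a|)$, and $G$ is independent of the path, so
$$w(s+a)\le\omega(a)+\tfrac12a^2b\{\nu(u)-\mathbb Eu\}+O(|a|^3).\tag{12}$$

For a random vector $Z$, let $\mathcal T(Z)$ be the maximum of $\mathbb E\langle Z,Y\rangle$ over couplings with $Y\sim\nu$. This is a convex function of $Z$. By duality, it equals $\min_\varphi\{\mathbb E\varphi(Z)+\nu(\varphi^*)\}$. We have
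$$\omega(a)+\omega(-a)-2\omega(0)=a^2\,\mathbb E|v|^2-\{\mathcal T(z'+av)+\mathcal T(z'-av)-2\mathcal T(z')\}.$$
Let $\bar v=\mathbb E[v|z]$ and $\Theta=\operatorname{Cov}(v|z)$. Let $\varphi_a$ be the optimal convex potential for $z'+av$, normalized by $\varphi_a(0)=0$, and set $\tilde\varphi_a=\varphi_a*\mathsf N_{\epsilon^2}$. Duality gives
$$\mathcal T(z'+av)-\mathcal T(z'+a\bar v)\ge\mathbb E[\tilde\varphi_a(z+av)-\tilde\varphi_a(z+a\bar v)].$$

The functions $\varphi_a$ are uniformly Lipschitz. They converge locally uniformly to $\varphi_0$, which is unique because $z'$ has a positive density. Hence $\nabla^2\tilde\varphi_a\to\nabla^2\tilde\varphi_0$ locally uniformly. In the Taylor expansion of the right side, the linear term has mean zero and the remainder is nonnegative. By Fatou's lemma, the lower limit of $2a^{-2}$ times the right side is at least
$$\mathbb E\operatorname{tr}\big(\Theta\,\nabla^2\varphi_0(z')\big)\ge d+1+\mathbb E\log\det\Theta+\mathscr H(z')-\mathscr H(\nu).$$
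Here $\nabla^2\varphi_0$ is the Alexandrov Hessian. We used $t\ge1+\log t$ for each eigenvalue, and the Monge–Ampère equation [24].

By convexity, $\mathcal T(z'+a\bar v)+\mathcal T(z'-a\bar v)\ge2\mathcal T(z')$. By the Gaussian entropy bound, $\mathbb E|v|^2-(d+1)-\mathbb E\log\det\Theta\le2H_v$. Together with (12), these facts show that the upper symmetric second derivative of $w$ is at most the expression in braces in (11).

The second difference quotients are uniformly bounded above, so the same inequality holds in the sense of distributions. Moreover $w(s)\le w(0)+O(s^2)$, because $v_0$ is centered and independent of $z_0$. Integrating twice proves (11).

*Contraction.* The expression in braces in (11) equals
$$2H_v-H_x-H_g+\mathbb E\Phi(z_s)+\operatorname{KL}(\nu|\Pi).$$
The Donsker–Varadhan inequality gives $\mathbb E\Phi(z_s)\le3H_g+9/A$. The expression is therefore at most $2H_0-3H_x+C/A$.

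To bound $w(0)$, couple $x$ with $x^*\sim\rho$ so that $\mathbb E|x-x^*|^2\le2H_0$. Take $g^*=g$ when $g\ge0$, and draw $g^*$ independently from its law under $\nu$ otherwise. Then
$$b\,|u-u^*|\le|g-g^*|+(m+|x|+|x^*|)\,|x-x^*|.$$
By (10) and the choice of $b$, the event $\max(|x|,|x^*|)>b$ contributes at most $C/A$ to $\mathbb E|u-u^*|^2$. Thus $w(0)\le C(H_0+1/A)$.

By convexity of $\operatorname{KL}$, the divergence after one epoch is at most
$$(2/3+C/S^2)\,H_0+C/A\le3H_0/4+C/A.$$
Initially $H_0\le Cm^2$, so $O(\log(mA))$ epochs give divergence at most $C\zeta^2$.

*Number of queries.* Let $q^2=|\nabla F|^2+b^2$. At an event, the last coordinate of $v$ increases by $2b\lambda/(Aq^2)$. Taking expectations,
$$\frac{2b}A\,\mathbb E\int_0^S\frac{\lambda^2}{q^2}\,\mathrm ds\le bS+\mathbb E|v_S|\le Cb.$$
By (10), $\mathbb Eq^2\le Cb^2$. Cauchy–Schwarz then bounds the expected number of events per epoch by $Cb\sqrt A=\tilde O(m/\zeta)$.

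Between events, $s\mapsto\Phi(z_s)$ is convex. The integrated rate since the last event is therefore $\Phi(z_s)$ minus its running minimum. Two bisections locate the next event in a grid cell of length $\eta'$, and we draw its time uniformly in that cell.

Let $\bar\lambda$ bound the rate. Since the rate is monotone between events, the density of the event time has variation $O(\bar\lambda)$. The total variation error is thus $O(\bar\lambda\eta')$ per event. Abort if the initial state or the number of events exceeds a large polynomial in $mA/\eta$, and take $\eta'$ inverse polynomial. Each event then costs $O(\log(mA/\eta))$ queries. ∎
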